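# What Each Kind of Unlabeled Data Buys: Sharp Minimax Rates for Adversarially Robust Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust classifier trained with reconstruction-based self-supervised learning (SSL) can use labeled examples, unlabeled pairs of views, and unlabeled inputs. The existing minimax theory for this setting is parametric. It finds the same rate for clean and adversarial training, and no role for unlabeled inputs. We determine the minimax excess risk over the best of all robust classifiers when the class probability is Hölder smooth and the input density is only bounded. For every $\mathcal L_r$ attack in dimension at least four, the rate is sharp up to constants in all sample sizes, in the strength of the second view, and in the violation of conditional independence. Unlabeled inputs improve its exponent, although they do not change the clean rate. When conditional independence fails, labels and pairs together can be polynomially better than either alone, and a frozen reconstruction cannot achieve this. One quadratic program and one minimum cut attain the rate up to a logarithm.

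## 1 Introduction

Unlabeled data are a standard tool for improving adversarial robustness (Carmon et al., 2019; Uesato et al., 2019). They can be given pseudolabels, or used in a pretext task that reconstructs one view of an example from another (Lee et al., 2021). Xing, Song and Cheng (2022) asked whether such methods extract all the information in the data, and how much depends on conditional independence (CI) of the views.

Their answer covers parametric models, and their adversarial upper bound compares with the best linear classifier. They leave the nonparametric case open. We solve it, with the best of all classifiers as the benchmark. The answer differs from the parametric one in how it uses each kind of data.

**Model Setup** The input is $X_1\in\mathcal X=[-1,1]^d$ and the label is $Y\in\{\pm1\}$. A second view $X_2\in\mathbb R^{d_2}$ is available only in training. As in Xing et al. (2022), there are four independent i.i.d. datasets $S_i$ of sizes $n_i$:

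- Labeled: $S_1$ records $(x_1,x_2,y)$ and $S_2$ records $(x_1,y)$.
- Unlabeled: $S_3$ records pairs $(x_1,x_2)$ and $S_4$ records inputs $x_1$.

Put $n=n_1+n_2\ge1$, $M=\sum_i n_i$, $\bar Y=1\{Y=1\}$ and $p(x)=P(Y=1\mid X_1=x)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathcal L_r$ norm of the attack, $1\le r\le\infty$. For $f:\mathbb R^d\to\{\pm1\}$,
$$R(f,\epsilon)=P\big(\exists z:\ \|z-X_1\|<\epsilon,\ f(z)\ne Y\big),\qquad R^*(\epsilon)=\inf_fR(f,\epsilon).$$
The ordinary error is $R(f,0)$. Following Lee et al. (2021), we measure the failure of CI as follows.

**Definition 1.** Let $\mu_y=\mathbb E[X_2\mid Y=y]$, and let $\phi^*(x)=\mathbb E[X_2\mid X_1=x]$ be the ideal reconstruction. Set
$$\Delta_{CI}^2=\mathbb E\big|\phi^*(X_1)-p(X_1)\mu_1-(1-p(X_1))\mu_{-1}\big|^2.$$
If $X_1$ and $X_2$ are independent given $Y$, then $\Delta_{CI}=0$.

**Contributions** First, we find the minimax excess adversarial risk. If $p$ is $\alpha$-Hölder, $|\mu_1-\mu_{-1}|\ge\rho$ and $\Delta_{CI}\le\kappa\rho$, it has order
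$$\mathcal R=\frac1{\sqrt n}+M^{-a}+(n+\rho^2n_3)^{-b}+\min\Big\{n^{-b},\ \kappa^{1-\gamma}n^{-\gamma/2}\Big\},\tag{1}$$
where
$$a=\frac q{q+d-1},\qquad b=\frac{q+\alpha}{q+d-1+2\alpha},\qquad \gamma=\frac q{d-1}.$$
Here $q=\min(r,2)$ for $r<\infty$, $q=1$ for $r=\infty$, and $d>q+1$. Since $a<b<1/2$, labels alone give $n^{-a}$, enough unlabeled inputs improve this to $n^{-b}$, and enough pairs under CI improve it to $n^{-1/2}$.

Second, we find the clean rate in the same model. It does not involve $n_4$, and its last term is only the better of what labels and pairs achieve separately. The last term of (1) can be polynomially smaller than both.

Third, we give an algorithm of polynomial size in fixed dimension that attains (1) up to a logarithm without knowing $\kappa$. We also show that frozen reconstructions are suboptimal without CI, and that $S_4$ changes the rate even in a logistic model.

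## 2 Related Works

**Self-Supervised Learning** Blum and Mitchell (1998) observed that a conditionally independent view supplies noisy labels. Lee et al. (2021) showed that $p$ is then linear in $\phi^*$, and gave upper bounds under approximate CI. Our surrogate label (5) comes from their identity. Xia and Wainwright (2024) study pseudo-responses built from covariates seen only in training. The closest work is Xing et al. (2022), whose rate under CI is $d/(n_1+n_3)$ when pairs are plentiful.

**Adversarial Training** Carmon et al. (2019), Uesato et al. (2019) and Zhai et al. (2019) prove gains from unlabeled data in Gaussian models. Attias et al. (2022) and Hanneke and Shaeiri (2026) compete with a given hypothesis class. Bhagoji et al. (2019) and Pydi and Jog (2020) characterize $R^*(\epsilon)$ by optimal transport, and Li and Telgarsky (2023) prove consistency for shallow networks. Jog (2020) bounds the cost of estimating $R^*(\epsilon)$ for smoothed distributions. We use his decomposition of a dilated set into star-shaped pieces.

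**Minimax Lower Bound** The supervised clean rate is classical (Yang, 1999; Audibert and Tsybakov, 2007). Dan et al. (2020) treat robust Gaussian classification. Zhang, Peng and Yang (2026) obtain sharp nonparametric rates for supervised adversarial classification. Their benchmark is the clean Bayes risk, so their rate does not vanish at a fixed radius. The exponent $a$ is the one that classical entropy bounds suggest for convex sets ($q=2$) and Lipschitz boundaries ($q=1$). Our concern is how far each kind of unlabeled data can improve on it. We know of no earlier nonparametric answer to that question.

## 3 Minimax Lower Bound

Fix $\epsilon\in(0,1/10]$, $\alpha,L>0$ and $\Lambda\ge2$, and let $k=\lceil\alpha\rceil-1$. We assume $d>q+1$, which holds for every attack when $d\ge4$.

**Assumption 1.** For $\rho\in(0,1/4]$ and $\kappa\ge0$, the family $\mathcal P=\mathcal P(\rho,\kappa)$ consists of the laws such that:

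1. $X_1$ has a density bounded by $\Lambda$.
2. The order-$k$ derivatives of $p:\mathcal X\to[0,1]$ are $(\alpha-k)$-Hölder with constant $L$.
3. Both classes have positive probability, $|X_2|\le1$, $|\mu_1-\mu_{-1}|\ge\rho$, and $\Delta_{CI}\le\kappa\rho$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,d_2,r,\epsilon,\alpha,L,\Lambda)$. They do not depend on $\rho$, $\kappa$ or the sample sizes. Write $N=n+\rho^2n_3$, $D=q+d-1$, and
$$\mathcal R_0=n^{-1/2}+N^{-b_0}+\min\{n^{-b_0},\kappa\},\qquad b_0=\frac{\alpha}{d+2\alpha}.$$

**Theorem 1.** For all sample sizes,
$$\text{(I)}\ \ \inf_{\hat f}\sup_{\mathcal P}\big[\mathbb ER(\hat f,\epsilon)-R^*(\epsilon)\big]\gtrsim\mathcal R,\qquad\text{(II)}\ \ \inf_{\hat f}\sup_{\mathcal P}\big[\mathbb ER(\hat f,0)-R^*(0)\big]\gtrsim\mathcal R_0.$$
For $\kappa=0$, both bounds hold over laws that satisfy CI exactly.

All proofs are in the appendix. For (I), we place many pairs of thin cells slightly less than $2\epsilon$ apart. A classifier can protect only one cell of each pair, so it must learn which is worth more. The four terms of (1) come from four ways of hiding this information.

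**Remark 1.** The laws used for (I) share one clean Bayes classifier, and $|p-1/2|$ is bounded below on their supports. Neither a margin condition with a small constant nor knowledge of the clean solution improves the bound.

**Remark 2.** If $2\le d\le q+1$, our proofs give a lower bound of order $n^{-1/2}$ and a supervised upper bound of order $n^{-1/2}\log(2n)$. Unlabeled data then save at most a logarithm.

## 4 Convergence Upper Bound

Let $\hat P_L$ and $\hat P_3$ be the empirical measures of the labeled $(x_1,y)$ and of $S_3$. Bandwidths lie in $\{1,\frac12,\frac14,\dots\}$, and prescribed values are rounded down. An *$h$-piecewise polynomial* has degree at most $k$ on each cube of the grid of side $h$. Let $\nu(A)=P(X_1\in A,Y=1)$.

### 4.1 Convergence in Clean Training

Let $\mathcal C_h$ consist of the sets $\{\pi>0\}$ with $\pi$ an $h$-piecewise polynomial. Suppose $\rho^2n_3\ge n$ and $\kappa\le n^{-b_0}$, and take $h=N^{-1/(d+2\alpha)}$. The pretext task computes $v_U=\hat P_3[(X_2,1)1_U(X_1)]$ for $U\in\mathcal C_h$. The downstream task fits a linear head $\hat W$ so that $\hat W^\top v_U$ estimates $\nu(U)$ (Lemma 4). We predict $+1$ on a minimizer of $\hat P_3(U)-2\hat W^\top v_U$. In all other cases, we minimize the labeled error over $\mathcal C_h$ with $h=n^{-1/(d+2\alpha)}$.

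**Theorem 2.** This classifier satisfies $\sup_{\mathcal P}[\mathbb ER(\hat f,0)-R^*(0)]\lesssim\mathcal R_0$.

### 4.2 Adversarial Training

Let $\mathcal A$ be the class of *dilations* $\{x\in\mathcal X:\operatorname{dist}(x,E)<\epsilon\}$, $E\subset\mathbb R^d$, with distance in the attack norm. If $A^\pm(f)$ is the dilation of $\{f=\pm1\}$, then
$$R(f,\epsilon)=\nu(A^-(f))+P(A^+(f))-\nu(A^+(f)).\tag{2}$$
Call the inputs of the largest dataset the *pool*. It has $m\ge M/4$ points and empirical measure $Q$. Given soft pseudolabels $w\in[0,1]^m$, adversarial training computes
$$\hat f\in\arg\min_f\ Q\big[w1_{A^-(f)}+(1-w)1_{A^+(f)}\big].\tag{3}$$

Bounding the loss by the regression error of $w$ gives only the exponent $b_0<b$. By (2), however, $w$ only needs correct sums over dilations.

Lemma 1 gives each $A\in\mathcal A$ a bracket $A_h\subset A\subset A_h\cup G_h(A)$ from a small finite family, with a thin gap $G_h(A)$. We use the smoothness of $p$ only inside this gap. We use labels for the bulk $A_{h'}$ at a coarser scale $h'$, and pairs for the remainder, where their bias has little mass to act on.

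Say that the pairs are *useful* if $\rho^2n_3\ge n$ and $\kappa^{1-\gamma}n^{-\gamma/2}\le n^{-b}$. In that case take
$$h=N^{-1/(D+2\alpha)},\qquad h'=\min\{1,(n\kappa^2)^{-1/(d-1)}\}.$$
Otherwise take $h=n^{-1/(D+2\alpha)}$. Let clip denote truncation to $[0,1]$.

**Algorithm 1.**

1. *Balancing.* For each $A\in\mathcal A$, find an $h$-piecewise polynomial $\pi$ such that $\chi_A=1_{A_h}+1_{G_h(A)}\operatorname{clip}(\pi)$ satisfies $Q[(\chi_A-1_A)\pi']=0$ for all $h$-piecewise polynomials $\pi'$ (Lemma 3).
2. If the pairs are not useful, set $\hat\nu(A)=\hat P_L[\bar Y\chi_A]$ and go to step 5.
3. *Pretext task.* Set $\psi_A=\chi_A-1_{A_{h'}}$ and $v_A=\hat P_3[(X_2,1)\psi_A]$.
4. *Downstream task.* Fit $\hat W$ by Lemma 4 and set $\hat\nu(A)=\hat P_L[\bar Y1_{A_{h'}}]+\hat W^\top v_A$.
5. *Pseudolabels.* Choose $w\in[0,1]^m$ to minimize $\sup_A|Q[w1_A]-\hat\nu(A)|$, and output (3).

A set enters only through its brackets and its intersection with the pool, so finitely many sets are involved.

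**Theorem 3.** Algorithm 1 satisfies $\sup_{\mathcal P}[\mathbb ER(\hat f,\epsilon)-R^*(\epsilon)]\lesssim\mathcal R$. Hence (1) is the minimax rate.

**Can the pseudolabels be computed efficiently?** Algorithm 1 examines exponentially many sets. Polynomially many suffice if we lose a logarithm. Let $\mathcal U$ consist of the Boolean combinations of at most $K_1$ sets $\{\pi>0\}$, where the $\pi$ are polynomials of degree at most $\max(k,1)$. Put $\lambda=\log(3M)$ and $t_s(U)=\sqrt{\lambda Q(U)/s}+\lambda/s$. The constants $K_1$ and $C$ below are sufficiently large.

**Algorithm 2.** Minimize $Q[z^2]$ over $w\in[0,1]^m$, $z\in\mathbb R^m$ and $W\in\mathbb R^{d_2+1}$, subject to:

- (i) for each bandwidth $h\ge1/(2M)$, $w$ is within $Ch^\alpha$ of some $h$-piecewise polynomial at all pool points;
- (ii) $|Q[w1_U]-\hat P_L[\bar Y1_U]|\le Ct_n(U)$ for all $U\in\mathcal U$;
- (iii) $|Q[(w+z)1_U]-W^\top\hat P_3[(X_2,1)1_U]|\le Ct_{\rho^2n_3}(U)$ for all $U\in\mathcal U$, if $n_3>0$.

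Output (3), or any classifier if the program is infeasible.

Constraints (ii) and (iii) are multiaccuracy conditions in the sense of Hébert-Johnson et al. (2018). Lifting points to their monomials turns polynomial inequalities into half-spaces in a fixed dimension. The intersections of $\mathcal U$ with the data can therefore be listed in polynomial time, and we obtain a convex quadratic program of size polynomial in $M$. Problem (3) is a minimum cut (Lemma 5).

**Theorem 4.** Algorithm 2 does not use $\kappa$, and for every $\kappa\ge 0$ it satisfies $\sup_{\mathcal P}[\mathbb ER(\hat f,\epsilon)-R^*(\epsilon)]\lesssim\mathcal R\log(3M)$.

## 5 Additional Discussions

### 5.1 Frozen Representations

The usual SSL pipeline uses labels only to fit a head on the reconstruction. No choice of head, pseudolabels or final training method makes this optimal without CI.

**Proposition 1.** Let $\kappa\le1$. Suppose a procedure knows the law of $(X_1,X_2)$, but sees labeled examples only through $(\phi^*(x_1),x_2,y)$. For all sample sizes, its worst-case expected excess adversarial risk over $\mathcal P$ is at least of order $\kappa$.

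With enough unlabeled data and $n^{-1/2}\ll\kappa\ll n^{-(\alpha+q/2)/(D+2\alpha)}$, the rate (1) beats both $\kappa$ and $n^{-b}$. For example, take the $\mathcal L_2$ attack, $d=5$, $\alpha=1$ and $\kappa=n^{-1/3}$. A frozen reconstruction gives at best $n^{-1/3}$. Labels with unlabeled inputs give $n^{-3/8}$. All the data together give $n^{-5/12}$.

### 5.2 Parametric Models

**Proposition 2.** Replace condition 2 of Assumption 1 by $p(x)=1/(1+e^{-\beta^\top x})$ for an unknown $\beta\in\mathbb R^d$. The minimax excess adversarial risk is at least of order $M^{-a}$ and at most of order $n^{-1/2}+M^{-a}$.

Thus supervised robust learning has rate exactly $n^{-a}$ in a correctly specified logistic model, and $S_4$ removes the dimension from the exponent. This does not conflict with the upper bound of Xing et al. (2022), whose competitor is linear. It shows that their conclusion about $S_4$ does not extend to $R^*(\epsilon)$ with an unknown input density.

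## 6 Conclusion

In robust learning, inputs reveal where the mass lies, pairs reveal the class probability up to an affine map, and labels fix that map and correct failures of CI. Equation (1) gives the cost of each task.

Three questions remain. Our constants depend on $d$ and $\epsilon$, so growing dimension and shrinking radius are not covered. Our lower bounds use rough densities that vanish on part of the cube, and regular densities may allow faster rates. Finally, the size of Algorithm 2 is a polynomial of high degree, and we do not know whether a practical training method attains (1).

# Appendix

Section A contains the lemmas. Sections B, C and D prove the results of Sections 3, 4 and 5. We write $P[g]$ for an expectation, and $P(A)$ for $P(X_1\in A)$. Expectations of suprema are outer expectations where necessary.

## A Lemmas

An *$h$-bracket* of $A$ is a pair of disjoint Borel subsets $(A_h,G)$ of $\mathcal X$ such that $A_h\subset A\subset A_h\cup G$, $\operatorname{vol}(G)\le Ch^q$, and $G$ meets at most $Ch^{1-d}$ cubes of the $h$-grid.

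**Lemma 1.** There are constants $C,K_0$ such that, for every bandwidth $h$:

(i) Some family of at most $\exp(Ch^{1-d})$ pairs contains an $h$-bracket of every $A\in\mathcal A$.

(ii) Every $A\in\mathcal A$ has an $h$-bracket, possibly outside that family, for which $A_h$ and $A_h\cup G$ agree on each grid cube with unions of at most $K_0$ half-spaces.

*Proof.* **Step 1: star-shaped pieces.** Rescale the norm so that $\epsilon=1$. The set $E$ defining $A$ can be taken within distance 2 of $\mathcal X$. Split it into $K_0=O(1)$ parts, each inside a fixed ball of radius $1/2$. By taking unions of inner sets and of outer sets, it suffices to treat one nonempty part. Move the center of its ball to the origin.

For $\|y\|\le1/2$, the map $t\mapsto\|x-ty\|-t$ has slope at most $-1/2$. Let $g_y(x)$ be its zero, and let $g=\inf_{y\in E}g_y$. The dilation of $E$ is $\{g<1\}$. The function $g$ is positively homogeneous and 2-Lipschitz, with $\frac23\|x\|\le g(x)\le2\|x\|$. In particular $\{g=1\}$ is null, so closed attack balls would give the same risk.

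**Step 2: semiconcavity.** The norm satisfies
$$\|z+v\|+\|z-v\|\le2\|z\|+C\|z\|^{1-q}\|v\|^q\qquad(z\ne0).$$
For $q=1$ this is the triangle inequality. Otherwise it is the usual bound on the modulus of smoothness of $\mathcal L_r$ (Lindenstrauss and Tzafriri, 1979, §1.e). If $\ell$ is a functional of norm one with $\ell(z)=\|z\|$, it follows that $\|z+v\|\le\|z\|+\ell(v)+C\|z\|^{1-q}\|v\|^q$.

Let $\Pi$ be one of the $2d$ sets $\{x:x_i=\pm1,\ |x_j|\le2\text{ for }j\ne i\}$. For $x\in\Pi$ put $t=g_y(x)\gtrsim1$, $z=x-ty$, and $s=s_{x,y}(v)=\ell(v)/(1+\ell(y))$. Then $|s|\le2\|v\|$, and
$$\|x+v-(t+s)y\|-(t+s)\le\ell(v)-s\ell(y)-s+C|v|^q=C|v|^q.$$
The slope bound gives $g_y(x+v)\le g_y(x)+s_{x,y}(v)+C_1|v|^q$.

We pass to a quadratic bound, as is done for transport potentials by Hundrieser et al. (2024). Define
$$\tilde g(x')=\inf_{x\in\Pi,\,y\in E}\big\{g_y(x)+s_{x,y}(x'-x)+C_1h^{q-2}|x'-x|^2\big\}.$$
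Since $|v|^q\le h^q+h^{q-2}|v|^2$, we have $g-C_1h^q\le\tilde g\le g$ on $\Pi$. The function $u(x')=h^{2-q}\tilde g(x')-C_1|x'|^2$ is an infimum of affine functions with bounded coefficients. It is thus concave, $O(1)$-Lipschitz, and $O(1)$ on $\Pi$.

**Step 3: proof of (i).** Bronshtein (1976) shows that uniformly bounded, uniformly Lipschitz concave functions on a $(d-1)$-dimensional cube have sup-norm $\delta$-entropy $O(\delta^{-(d-1)/2})$. Apply this to $u$ with $\delta=h^2$ on each $\Pi$. The functions $g$ then have an $O(h^q)$-net of size $\exp(Ch^{1-d})$ on the boundary of $[-1,1]^d$. We may take the net from among these functions.

By homogeneity, each $g$ has a net element $g'$ with
$$\{g'<(1+Ch^q)^{-1}\}\subset\{g<1\}\subset\{g'<1+Ch^q\}.$$
As $\operatorname{vol}\{g'<t\}=t^d\operatorname{vol}\{g'<1\}$, the gap has volume $O(h^q)$. A cube that meets it lies in $\{|g'-1|\le C'h\}$, which has volume $O(h)$. There are therefore $O(h^{1-d})$ such cubes.

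**Step 4: proof of (ii).** This is a wedgelet approximation in the sense of Donoho (1999). We may assume $h$ is small, since otherwise $G=\mathcal X$ works. Only the $O(h^{1-d})$ cubes $\Gamma$ that meet $\{g=1\}$ need a gap. Each lies in the cone over a ball of radius $Ch$ in some $\Pi$, centered at a point $x_\Gamma\in h\mathbb Z^d$. A given center serves $O(1)$ cubes, because these lie within $O(h)$ of $x_\Gamma/g(x_\Gamma)$.

For a large fixed integer $K$, the ball lies in the convex hull of the points $x_\Gamma\pm Khe_j$, where $e_j$ runs over the coordinate directions of $\Pi$. A supporting affine function of $u$ at $x_\Gamma$ exceeds $u$ by a nonnegative convex function. On the ball, this excess is at most the sum of its values at those points, namely
$$e_\Gamma=\sum_j\big[2u(x_\Gamma)-u(x_\Gamma+Khe_j)-u(x_\Gamma-Khe_j)\big].$$
Along a lattice line, these nonnegative second differences telescope to $O(h)$. There are $O(h^{2-d})$ lines, so $\sum_\Gamma e_\Gamma\lesssim h^{3-d}$.

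Hence $g$ is within $O(h^{q-2}e_\Gamma+h^q)$ of an affine function on the ball, which we may take equal to $g$ at $x_\Gamma$. Extend it to a linear functional $\ell_\Gamma$ on $\mathbb R^d$. Its norm is bounded below, and $|g-\ell_\Gamma|\le\delta_\Gamma:=C(h^{q-2}e_\Gamma+h^q)$ on $\Gamma$. The half-spaces $\{\ell_\Gamma<1\mp\delta_\Gamma\}$ bracket $\{g<1\}$ there. The total gap volume is $O(h^{d-1}\sum_\Gamma\delta_\Gamma)=O(h^q)$. ∎

Fix a bracket $(A_h,G_h(A))$ from (i) for each $A$ and $h$. Let $\mathcal B_h$ be the class of all functions $1_{A_h}+1_{G_h(A)}\operatorname{clip}(\pi)$, with $A\in\mathcal A$ and $\pi$ an $h$-piecewise polynomial. Define
$$\Psi_s(h)=\sqrt{h^{q+1-d}/s}+h^{1-d}/s=h^q\big[(sh^D)^{-1/2}+(sh^D)^{-1}\big].$$
Since $d>q+1$, this decreases geometrically as $h$ doubles.

**Lemma 2.** Let $\hat P$ be the empirical measure of $s$ independent copies of $(X_1,T)$, where $|T|\le1$. Then

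(i) $\mathbb E\max_A\hat P(G_h(A))\lesssim h^q+h^{1-d}/s$;

(ii) $\mathbb E\sup_{\chi\in\mathcal B_h}|(\hat P-P)[T\chi]|\lesssim\Psi_s(h)$;

(iii) $\mathbb E\sup_{A\in\mathcal A}|(\hat P-P)[T1_A]|\lesssim s^{-a}$.

*Proof.* For $K$ functions bounded by 1 with second moments at most $\sigma^2$, Bernstein's inequality bounds the expected maximal deviation by $C(\sqrt{\sigma^2\log(2K)/s}+\log(2K)/s)$. This gives (i).

For (ii), telescope $1_{A_h}$ over the bandwidths $t\in[h,1]$. The increment $1_{A_t}-1_{A_{2t}}$ ranges over at most $\exp(Ct^{1-d})$ functions and is supported on $G_t(A)\cup G_{2t}(A)$. It contributes $O(\Psi_s(t))$. These terms, together with the initial one at $t=1$, sum to $O(\Psi_s(h))$.

On a fixed gap $G$, the functions $\pi$ form a vector space of dimension $V\lesssim h^{1-d}$. Their clipped versions have pseudo-dimension at most $V$. By Haussler (1995), they have $L^2$ covering number at most $(C/t)^{CV}$ at radius $t\le1$ under any probability measure. Apply this to $\hat P(\cdot\mid G)$, and take the union over gaps. With $\hat\sigma^2=\max_G\hat P(G)$, the functions $T1_G\operatorname{clip}(\pi)$ have $L^2(\hat P)$ norm at most $\hat\sigma$ and entropy $O(h^{1-d}\log(C/t))$ at radius $t\hat\sigma$. Symmetrization and Dudley's integral bound their expected deviation by $C\,\mathbb E\hat\sigma\sqrt{h^{1-d}/s}$. By (i), this is $O(\Psi_s(h))$.

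For (iii), the deviation at $A$ exceeds that at $A_h$ by at most $(\hat P+P)(G_h(A))$. Take $h\asymp s^{-1/D}$. ∎

The next construction is a bounded form of the balancing weights of Zubizarreta (2015).

**Lemma 3.** The function $\chi_A$ of Algorithm 1 exists, and $|Q[p(\chi_A-1_A)]|\lesssim h^\alpha Q(G_h(A))$.

*Proof.* Let $x_i$ be the pool points in $G_h(A)$. Minimize $\sum z_i^2$ over $z_i\in[0,1]$, subject to $\sum(z_i-1_A(x_i))\pi'(x_i)=0$ for all $h$-piecewise polynomials $\pi'$. The constraints are linear and feasible, so Lagrange multipliers exist. Thus, for some $h$-piecewise polynomial $\pi$, the solution minimizes $\sum(z_i^2-2\pi(x_i)z_i)$ over the box. This means $z_i=\operatorname{clip}(\pi(x_i))$. For the bound, subtract from $p$ its piecewise Taylor polynomial. ∎

The downstream task uses a barycentric spanner (Awerbuch and Kleinberg, 2008), which avoids any condition on the design.

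**Lemma 4.** Let $\psi_i:\mathcal X\to[-1,1]$ and bounded vectors $v_i\in\mathbb R^{d_2+1}$, $i\in I$, be independent of the labeled data. One can compute $\hat W$ such that, for every $\theta$,
$$\mathbb E\sup_i|\hat W^\top v_i-P[p\psi_i]|\lesssim\mathbb E\sup_i|\theta^\top v_i-P[p\psi_i]|+n^{-1/2}.$$

*Proof.* Choose a basis $v_{i_1},\dots,v_{i_l}$ of the span whose absolute determinant in that span is at least half the supremum. By Cramer's rule, every $v_i$ has coefficients in $[-2,2]$. Let $\hat W$ solve $\hat W^\top v_{i_j}=\hat P_L[\bar Y\psi_{i_j}]$ for $j\le l$. With $e=\sup_i|\theta^\top v_i-P[p\psi_i]|$,
$$|(\hat W-\theta)^\top v_i|\le2\sum_{j\le l}\big(e+|(\hat P_L-P)[\bar Y\psi_{i_j}]|\big).$$
Each of the $l\le d_2+1$ deviations has mean at most $n^{-1/2}$, by independence. ∎

Call $I_\pm(f)=\mathcal X\setminus A^\mp(f)$ the *safe sets* of $f$. By (2),
$$1-R(f,\epsilon)=P[p1_{I_+}]+P[(1-p)1_{I_-}].\tag{4}$$

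**Lemma 5.** Two subsets of $\mathcal X$ lie in $I_+(f)$ and $I_-(f)$ respectively for some $f$ if and only if their distance is at least $2\epsilon$. Problem (3) reduces to a minimum cut, and for any data-dependent $w$,
$$\mathbb ER(\hat f,\epsilon)-R^*(\epsilon)\lesssim\mathbb E\sup_{A\in\mathcal A}|Q[(w-p)1_A]|+M^{-a}.$$

*Proof.* Points closer than $2\epsilon$ can both be moved to their midpoint. Conversely, predict $+1$ exactly on the open $\epsilon$-neighborhood of the first set.

Problem (3) is therefore a maximum-weight independent set problem in a bipartite graph, as in Yang et al. (2020). The graph has two copies of the pool, with weights $w$ and $1-w$, and joins points closer than $2\epsilon$. This is a minimum cut problem.

By (2), the objective in (3) differs from $R(f,\epsilon)$ by at most
$$2\sup_A|Q[(w-p)1_A]|+2\sup_A|(Q-P)[p1_A]|+\sup_A|(Q-P)(A)|.$$
Apply Lemma 2(iii). ∎

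## B Proofs for Section 3

We use Assouad's lemma in the following form (Tsybakov, 2009). Suppose data laws are indexed by $\sigma\in\{\pm1\}^J$, and laws differing in one sign have Kullback–Leibler (KL) divergence at most $1/2$. Then every estimator makes at least $J/4$ sign errors in expectation for some $\sigma$.

### B.1 The second view

Given a law of $(X_1,Y)$ with $p\in[\frac14,\frac34]$ and an offset $\eta:\mathcal X\to[-\frac14,\frac14]$, let $X_2=(Z,0,\dots,0)$, where $Z\in\{\pm1\}$ and
$$\mathbb E[Z\mid X_1,Y]=2\rho(\bar Y-\eta(X_1)).$$
Then
$$|\mu_1-\mu_{-1}|=2\rho\big(1-\mathbb E[\eta\mid Y=1]+\mathbb E[\eta\mid Y=-1]\big)\ge\rho.$$
The residual in Definition 1 has first coordinate $-2\rho(\eta-\mathbb E[\mathbb E[\eta\mid Y]\mid X_1])$. Hence $\Delta_{CI}\le4\rho\sqrt{P[\eta^2]}$. If $\eta$ is constant, CI holds exactly.

All conditional probabilities of $Y$ and $Z$ lie in $[\frac18,\frac78]$, where Bernoulli KL divergence is at most a constant times the squared difference of means. Suppose $p$ and $\eta$ change by $O(u)$ on a set of mass $\omega$. A labeled example then contributes $O(u^2\omega)$ to the KL divergence, and an input contributes zero. Since $\mathbb E[Z\mid X_1]=2\rho(p-\eta)$, a pair contributes $O(\rho^2u^2\omega)$, and zero if $p-\eta$ is unchanged.

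### B.2 Proof of Theorem 1(I)

**Step 1: cells.** There are a unit vector $e$ and a complementary hyperplane $H$ such that
$$\|e+v\|-1\asymp\|v\|^q\qquad(v\in H,\ \|v\|\le1).$$
For $r\le2$, take $e=e_1$ and $H=e_1^\perp$. For $r>2$, take $e$ proportional to $(1,\dots,1)$ and $H=\{\sum v_i=0\}$. When $r=\infty$, the left side is $\max_iv_i\asymp\|v\|$. When $2<r<\infty$, the strictly convex function $\|e+v\|^r$ on $H$ has zero gradient and positive definite Hessian at 0.

Write $x=te+v$ with $v\in H$, and let $\ell(x)=t$. Convexity gives $|\ell(x)|\le\|x\|$. Define
$$K^\pm=\{\pm te+v:\ \epsilon/2\le t\le3\epsilon/2,\ \|v\|\le\epsilon/4\},$$
and let $B^\pm\subset K^\pm$ be the parts with $t\ge5\epsilon/4$. Each $K^\pm$ has diameter less than $2\epsilon$.

Let $h\le h_0$, with $h_0$ a small constant, and put $\tau=C_1h^q\le\epsilon/8$. Choose $J\asymp h^{1-d}$ points $v_j\in H$, $J\ge2$, with norms at most $\epsilon/8$ and mutual distances at least $C_2h$. The cells
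$$V_j^\pm=\{\pm te+v:\ \epsilon-2\tau\le t\le\epsilon-\tau,\ \|v-v_j\|\le h\}\subset K^\pm$$
have a common volume $\omega\asymp h^D$.

A point of $V_j^+$ and a point of $V_j^-$ are at distance at most $2\epsilon-2\tau+C(2h)^q$. Fix $C_1$ so that this is less than $2\epsilon$. For $i\ne j$, the distance from $V_i^+$ to $V_j^-$ is at least $2\epsilon-4\tau+c(C_2-2)^qh^q$. Fix $C_2\ge5$ so that this exceeds $2\epsilon$. Comparing values of $\ell$ shows that $B^+$ is at least $2\epsilon$ from $B^-$ and from all $V_j^-$, and symmetrically for $B^-$.

Fix a set $F\subset\{x\in\mathcal X:\|x\|_\infty\ge1/2\}$ of volume 1 on which $|\ell|$ is bounded below. It is more than $2\epsilon$ from $K^\pm$. The base density is 1 on $B^\pm$ and the cells, with the remaining mass uniform on $F$. Let $p_0=1/(1+\exp(-c_*\ell))$, with $c_*>0$ so small that $p_0\in[0.45,0.55]$ and its Hölder constant is at most $L/2$.

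**Step 2: a good classifier recovers signs.** Define the *gains* of $V_j^+$ and $V_j^-$ as $P[p1_{V_j^+}]$ and $P[(1-p)1_{V_j^-}]$. Under the base law they are equal, and at least $\omega/2$. Below we perturb the law by an amount $u$, bounded by a small constant, so that $V_j^{\sigma_j}$ gains at least $u\omega$ more than its partner. On the support, $p-1/2$ keeps the sign of $\ell$ and stays bounded away from zero.

Given $f$, put $\hat\sigma_j=+1$ if $I_+(f)$ meets $V_j^+$, and $\hat\sigma_j=-1$ otherwise. We claim
$$R(f,\epsilon)-R^*(\epsilon)\ge u\omega\,\#\{j:\hat\sigma_j\ne\sigma_j\}.\tag{$*$}$$
By Lemma 5, some competitor has safe sets containing
$$(I_\pm(f)\cap F)\cup B^\pm\cup\bigcup_{j:\sigma_j=\pm1}V_j^\pm.$$
Compare the two classifiers using (4). The competitor does at least as well on each of $F$, $B^+$ and $B^-$.

If $I_-(f)$ meets $K^+$, then $I_+(f)$ misses $K^+$. So $f$ loses at least $P[(2p-1)1_{B^+}]\gtrsim1$ on $B^+$. The cells have total mass $O(h^q)$, and $(*)$ follows for small $h_0$. The same holds if $I_+(f)$ meets $K^-$. In the remaining case, $f$ collects from pair $j$ at most the gain of $V_j^{\hat\sigma_j}$. This proves $(*)$.

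Whenever Assouad's condition holds, the minimax excess risk is therefore at least of order $uJ\omega\asymp uh^q$.

**Step 3: four families.** Let $\varphi:H\to[0,1]$ be smooth, equal to 1 for $\|v\|\le1$ and 0 for $\|v\|\ge2$. Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to 1 for $|t|\le\epsilon$ and 0 for $|t|\ge5\epsilon/4$. Put
$$p_\sigma(te+v)=p_0(te+v)+u\,\xi(t)\sum_j\sigma_j\varphi\big((v-v_j)/h\big).$$
This meets the Hölder condition if $u/h^\alpha$ is small enough. On the support of $X_1$, the $j$th bump is the indicator of $V_j^+\cup V_j^-$, so the gains differ by $2u\omega$. In each family we take $h=h_0\bar h$, and $c$ is a small constant.

*(a) Unknown density.* Take $p=p_0$, $\eta=0$, and density $1\pm\sigma_ju$ on $V_j^\pm$. The gains differ by at least $u\omega$. Neighboring laws have KL divergence $O(Mu^2h^D)$. With $u=c$ and $\bar h=M^{-1/D}$, we get $M^{-a}$.

*(b) Unknown $p$ under CI.* Take $p=p_\sigma$ and $\eta=0$. The divergence is $O(Nu^2h^D)$. With $\bar h=N^{-1/(D+2\alpha)}$ and $u=c\bar h^\alpha$, we get $N^{-b}$.

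*(c) A shift invisible to pairs.* Take $\bar h=1$, a single sign $\sigma$ shared by all pairs, $p=p_0+\sigma u$ and $\eta=\sigma u$. CI holds, and the divergence is $O(nu^2)$. Take $u=cn^{-1/2}$. Each $\hat\sigma_j$ estimates $\sigma$ and errs with average probability at least $1/4$, so we get $n^{-1/2}$.

*(d) Bumps invisible to pairs.* If $n\kappa^2\le1$, the last term of (1) is at most $n^{-1/2}$. Otherwise take $p=p_\sigma$, $\eta=p_\sigma-p_0$, and
$$\bar h=\max\{n^{-1/(D+2\alpha)},(n\kappa^2)^{-1/(d-1)}\},\qquad u=c(n\bar h^D)^{-1/2}.$$
Then $u\le c\bar h^\alpha$ and $\sqrt{P[\eta^2]}\lesssim u\bar h^{q/2}\le c\kappa$, so the laws lie in $\mathcal P$. The divergence is $O(nu^2h^D)=O(c^2)$. We get
$$uh^q\asymp n^{-1/2}\bar h^{-(d-1-q)/2}=\min\{n^{-b},\kappa^{1-\gamma}n^{-\gamma/2}\}.$$
The largest of the four terms is at least $\mathcal R/4$. ∎

### B.3 Proof of Theorem 1(II)

Let $X_1$ be uniform and $p_\sigma=\frac12+u\sum_j\sigma_j\varphi_j$. Here the $\varphi_j$ are $J\asymp h^{-d}$ disjointly supported smooth bumps at scale $h$, each equal to 1 on a ball of radius of order $h$. Decode $\sigma_j$ by the majority prediction on that ball. Each wrong sign costs at least of order $uh^d$, so Assouad's condition gives a lower bound of order $u$.

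Use the second view of Section B.1. With $\eta=0$, $h=N^{-1/(d+2\alpha)}$ and $u=ch^\alpha$, we get $N^{-b_0}$. With $\eta=p_\sigma-\frac12$, $h=n^{-1/(d+2\alpha)}$ and $u=c\min(h^\alpha,\kappa)$, we get $\min\{n^{-b_0},\kappa\}$. The two laws $p=\frac12\pm cn^{-1/2}$ with $\eta=p-\frac12$ give $n^{-1/2}$. ∎

## C Proofs for Section 4

The analysis uses the unobserved surrogate label
$$T=\theta^\top(X_2,1)=\frac{(\mu_1-\mu_{-1})^\top(X_2-\mu_{-1})}{|\mu_1-\mu_{-1}|^2}.\tag{5}$$
By Assumption 1, $|T|\le2/\rho$ and $\mathbb E[T\mid X_1]=p+\zeta$, where $P[\zeta^2]\le\kappa^2$.

### C.1 Proof of Theorem 2

Predicting $+1$ on $U$ has risk $\nu(\mathcal X)+P(U)-2\nu(U)$. Thresholding the piecewise Taylor polynomial of $p$ at $1/2$ gives a member of $\mathcal C_h$ with excess risk $O(h^\alpha)$. The class has VC dimension $O(h^{-d})$. The supervised rule therefore has expected excess risk $O(h^\alpha+(nh^d)^{-1/2})=O(n^{-b_0})$. This is $O(\mathcal R_0)$ whenever that rule is used.

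For the other rule, $\theta^\top v_U-\nu(U)=(\hat P_3-P)[T1_U]+P[\zeta1_U]$. Its expected supremum in absolute value is $O((\rho^2n_3h^d)^{-1/2}+\kappa)$, and the same bound covers $(\hat P_3-P)(U)$. By Lemma 4, the expected excess risk is
$$O\big(h^\alpha+(\rho^2n_3h^d)^{-1/2}+\kappa+n^{-1/2}\big)=O(\mathcal R_0).\qquad∎$$

### C.2 Proof of Theorem 3

**Step 1: bandwidths.** In both cases $h\gtrsim M^{-1/D}$. If the pairs are not useful,
$$h^{q+\alpha}+\Psi_n(h)\lesssim n^{-b}\lesssim\mathcal R.\tag{6}$$
Suppose they are useful. The decreasing function $t\mapsto n^{-1/2}t^{-(d-1-q)/2}$ equals $n^{-b}$ at $t=n^{-1/(D+2\alpha)}$. It equals $\kappa^{1-\gamma}n^{-\gamma/2}=\kappa t^{q/2}$ at $t=(n\kappa^2)^{-1/(d-1)}$. Hence $h'\ge n^{-1/(D+2\alpha)}\ge h$ before rounding, and $n(h')^D\gtrsim1$. If $n\kappa^2\le1$, then $h'=1$ and $\kappa\le n^{-1/2}$. Since $N\asymp\rho^2n_3$, we obtain in all cases
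$$h^{q+\alpha}+\Psi_{\rho^2n_3}(h)+\Psi_n(h')+\kappa(h')^{q/2}\lesssim\mathcal R.\tag{7}$$

**Step 2: bias of balancing.** Write
$$P[p\chi_A]-\nu(A)=Q[p(\chi_A-1_A)]-(Q-P)[p\chi_A]+(Q-P)[p1_A].$$
The class $\mathcal B_h$ is deterministic and contains $\chi_A$. Lemmas 2 and 3, with $h\gtrsim m^{-1/D}$, give
$$\mathbb E\sup_A|P[p\chi_A]-\nu(A)|\lesssim h^{q+\alpha}+M^{-a}.$$

**Step 3: estimating $P[p\chi_A]$.** If the pairs are not useful, Lemma 2(ii) gives $\mathbb E\sup_A|\hat\nu(A)-P[p\chi_A]|\lesssim\Psi_n(h)$.

If they are useful, then $n_3\ge16n$. The pool is $S_3$ or $S_4$, so the $\psi_A$ and $v_A$ are independent of the labeled data. We have
$$\theta^\top v_A-P[p\psi_A]=(\hat P_3-P)[T\psi_A]+P[\zeta\psi_A].$$
By Lemma 2(ii) at $h$ and $h'$, the first term has expected supremum $O(\rho^{-1}\Psi_{n_3}(h))=O(\Psi_{\rho^2n_3}(h))$. The function $\psi_A$ is bounded by 1 and vanishes off $G_h(A)\cup G_{h'}(A)$. By Cauchy–Schwarz, the second term is $O(\kappa(h')^{q/2})$. Now
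$$\hat\nu(A)-P[p\chi_A]=(\hat P_L-P)[\bar Y1_{A_{h'}}]+\big(\hat W^\top v_A-P[p\psi_A]\big).$$
Lemma 2(ii), Lemma 4 and (7) bound its expected supremum by $O(\mathcal R)$.

**Step 4: pseudolabels.** In both cases we have shown $\mathbb E\sup_A|\hat\nu(A)-\nu(A)|\lesssim\mathcal R$. The values of $p$ on the pool are a candidate for $w$. Therefore
$$\sup_A|Q[(w-p)1_A]|\le2\sup_A|Q[p1_A]-\hat\nu(A)|.$$
The right side has mean $O(\mathcal R)$ by Lemma 2(iii). Lemma 5 completes the proof. ∎

### C.3 Proof of Theorem 4

**Step 1: feasibility.** For a class of sets of fixed VC dimension and $s\le M$ samples, the relative VC inequality (Boucheron et al., 2005, Theorem 5.1) gives
$$|(\hat P-P)(U)|\lesssim\sqrt{\lambda P(U)/s}+\lambda/s$$
for all $U$, with probability at least $1-1/(10M)$. The same bound holds for $(\hat P-P)[T'1_U]$ when $T'$ is a fixed variable with $|T'|\le1$. To see this, apply it to the VC class of events $\{X_1\in U,\ \pm T'>t\}$ and integrate over $t\in[0,1]$.

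Use this for $1$, $p$ and $\rho(p+\zeta)/2$ on the pool, for $\bar Y$ on the labeled data, and for $\rho T/2$ on $S_3$. The failure event costs at most $1/M\le\mathcal R$ in risk, so we work outside it. There $Q(U)+\lambda/m\asymp P(U)+\lambda/m$. As $m\ge\max(n/2,n_3)$, we may exchange $Q$ and $P$ in both tolerances at the cost of a constant. It follows that $(w,z,W)=(p,\zeta,\theta)$ is feasible.

Let $(w,z,W)$ be the solution, $\delta=w-p$ and $\hat\kappa^2=Q[\zeta^2]$. Then $\mathbb E\hat\kappa\le\kappa$ and $Q[z^2]\le\hat\kappa^2$. Constraint (ii) gives
$$|Q[\delta1_U]|\lesssim t_n(U)\qquad(U\in\mathcal U).\tag{8}$$

**Step 2: decomposition of a dilation.** Call $\psi$ *$t$-simple* if it is a signed sum of indicators of $O(t^{1-d})$ disjoint members of $\mathcal U$, of total volume $O(t^q)$. For $t\gtrsim M^{-1/D}$, Cauchy–Schwarz shows that the tolerances $t_s(U)$ of these sets sum to $O(\lambda\Psi_s(t))$, for $s\in\{n,\rho^2n_3\}$. Also $Q|\psi|\lesssim\lambda t^q$.

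In this proof, $(A_t,G_t)$ denotes the bracket from Lemma 1(ii). With $h$ as in Algorithm 1, and summing over bandwidths,
$$1_A=1_{A_1}+\sum_{h\le t<1}(1_{A_t}-1_{A_{2t}})+1_{A\setminus A_h}.$$
For $K_1\ge2d+2K_0+1$, the first term is 1-simple and the term at $t$ is $t$-simple. By constraint (i), $\delta$ is within $O(h^\alpha)$ of an $h$-piecewise polynomial $\pi$ on the pool. So
$$|Q[\delta1_{A\setminus A_h}]|\le Q[|\delta|1_{G_h}]\le Q[\delta\psi]+O(\lambda h^{q+\alpha}),$$
where $\psi=1_{G_h}(2\cdot1_{\{\pi>0\}}-1)$ is $h$-simple.

By (8), $|Q[\delta\psi]|\lesssim\lambda\Psi_n(t)$ for every $t$-simple $\psi$. If the pairs are not useful, summing over $t\ge h$ and using (6) gives $\sup_A|Q[\delta1_A]|\lesssim\lambda\mathcal R$.

**Step 3: fine scales.** Suppose the pairs are useful. The terms with $t\ge h'$ in the decomposition contribute $O(\lambda\Psi_n(h'))$. Let $\mathcal F$ be the deterministic class consisting of the functions $1_{A_h}-1_{A_{h'}}$, $A\in\mathcal A$, and all $h$-simple functions. It remains to bound $\sup_{\psi\in\mathcal F}|Q[\delta\psi]|$.

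Put $v_\psi=\hat P_3[(X_2,1)\psi]$. Each $\psi\in\mathcal F$ is a sum of $t$-simple functions, at most one for each $t\in[h,h']$. Subtracting constraint (iii) at $(p,\zeta,\theta)$ from the same constraint at $(w,z,W)$, and summing, gives
$$|Q[\delta\psi]-(W-\theta)^\top v_\psi|\lesssim\lambda\big(\Psi_{\rho^2n_3}(h)+\hat\kappa(h')^{q/2}\big)\qquad(\psi\in\mathcal F).\tag{9}$$
The labels control the remaining finite-dimensional error, through the normalization of the head described next.

*The head in Algorithm 2.* As in Algorithm 1, the head is tied to the labels on a spanner. We record this part of the program here because it uses the notation of Step 2. It is imposed when $\rho^2n_3\ge n$, so that the pool is independent of the labels.

For each bandwidth $t\ge h=N^{-1/(D+2\alpha)}$, let $\mathcal F_t$ consist of the functions that, on each cube of the $t$-grid, are a convex combination of differences $1_U-1_{U'}$ of disjoint members of $\mathcal U$ contained in that cube. We require the weights on the nonzero differences to total at most $Ct^{1-d}$, and the weighted sum of the $Q(U\cup U')$ to be at most $C\lambda t^q$. Keep one representative for each pattern on the unlabeled data.

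Each $\mathcal F_t$ is a polytope with a description of polynomial size. So $O(1)$ linear programs find a basis $v_{\psi_{t,j}}$ of the span of $\{v_\psi:\psi\in\mathcal F_t\}$ in which all these vectors have coefficients $O(1)$. Indeed, for $j=1,2,\dots$, take a nonzero functional on the span that vanishes on the vectors already chosen, and maximize it over the symmetric polytope. Back-substitution bounds the coefficients by $2^{d_2+1}$. Constraint (ii) of Algorithm 2 is understood to include the $O(\lambda)$ linear inequalities
$$|Q[w\psi_{t,j}]-\hat P_L[\bar Y\psi_{t,j}]|\le C\Big(\sqrt{\lambda(\lambda t^q+\hat P_L|\psi_{t,j}|)/n}+\lambda/n\Big).\tag{10}$$
They do not involve $\kappa$. The representatives may depend on the pool, so we draw them and the spanner using $S_3$ together with the pool, and account for this by adding $C\lambda\Psi_m(t)$ to the right side of (10).

The function $p$ satisfies these inequalities. By Step 1 and Cauchy–Schwarz, $|(Q-P)[p\psi]|\lesssim\lambda\Psi_m(t)$ and $P|\psi|\lesssim\lambda t^q$ for all $\psi\in\mathcal F_t$. Conditionally on the unlabeled data, Bernstein's inequality then gives
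$$|(\hat P_L-P)[\bar Y\psi_{t,j}]|\lesssim\lambda\sqrt{t^q/n}+\lambda/n,\qquad \hat P_L|\psi_{t,j}|\lesssim\lambda t^q+\lambda/n,$$
for all $t$ and $j$, outside a further event of probability at most $1/(10M)$. Hence $(p,\zeta,\theta)$ remains feasible, and
$$|Q[\delta\psi_{t,j}]|\lesssim\lambda\big(\sqrt{t^q/n}+1/n+\Psi_m(t)\big).$$
We also have $|Q[\delta\psi_{t,j}]|\le Q|\psi_{t,j}|\lesssim\lambda t^q$. Since $\min(t^q,1/n)\le\sqrt{t^q/n}$, the term $1/n$ can be dropped.

The argument for (9), at the single scale $t$, gives
$$|Q[\delta\psi]-(W-\theta)^\top v_\psi|\lesssim\lambda\big(\Psi_{\rho^2n_3}(t)+\hat\kappa t^{q/2}\big)\qquad(\psi\in\mathcal F_t).$$
Expand $v_\psi$ in the basis, as in Lemma 4, and use $\Psi_m\le\Psi_{\rho^2n_3}$. For all $\psi\in\mathcal F_t$,
$$|Q[\delta\psi]|\lesssim\lambda\big(\Psi_{\rho^2n_3}(t)+(\hat\kappa+n^{-1/2})t^{q/2}\big).$$
Each $t$-simple function that occurs in Step 2 is a difference of two indicators on each of $O(t^{1-d})$ cubes. It therefore agrees on the unlabeled data with a member of $\mathcal F_t$, and only these functions are needed. Summing over $h\le t\le h'$ gives
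$$\sup_A|Q[\delta1_A]|\lesssim\lambda\big(\Psi_n(h')+\Psi_{\rho^2n_3}(h)+\hat\kappa(h')^{q/2}+n^{-1/2}+h^{q+\alpha}\big).$$
Take expectations, and apply (7) and Lemma 5. ∎

## D Proofs for Section 5

*Proof of Proposition 1.* Use family (d) of Section B.2 with exactly two pairs of cells, $h=h_0$, $u=c\kappa$ and $\sigma=\pm(1,-1)$. Both laws lie in $\mathcal P$ and give the same law of $(X_1,X_2)$. Their reconstruction is $\phi^*=(2\rho p_0,0,\dots,0)$, a function of $\ell(x)$.

Exchanging the two pairs by translations along $H$ preserves $\ell$ and the law of $X_1$, and it exchanges the two joint laws. So $(\phi^*(X_1),X_2,Y)$ also has the same law in both cases, and hence so does the output. The sign errors against $\sigma$ and $-\sigma$ sum to 2. By $(*)$, the expected excess risk is at least $u\omega\gtrsim\kappa$ for one of them. ∎

*Proof of Proposition 2.* Family (a) has a fixed logistic $p$, which gives the lower bound.

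For the upper bound we use a minimum distance estimate (Yatracos, 1985). Let $p_\beta$ be the logistic function with parameter $\beta$. Choose $\hat\beta$ to minimize $\sup_U|\hat P_L[(\bar Y-p_\beta)1_U]|$ to within $1/n$, where $U$ ranges over half-spaces. The classes $\{p_\beta\}$ and $\{1_U\}$ have bounded pseudo-dimension. Hence
$$e=\sup_{\beta,U}|(\hat P_L-P)[(\bar Y-p_\beta)1_U]|$$
has mean $O(n^{-1/2})$, and $\sup_\beta\big|(Q-P)[|p_\beta-p|]\big|$ has mean $O(m^{-1/2})$.

The difference $p_{\hat\beta}-p$ changes sign only on a hyperplane, so $P|p_{\hat\beta}-p|\le2(2e+1/n)$. Take $w=p_{\hat\beta}$ on the pool. Then $\mathbb E\,Q|w-p|\lesssim n^{-1/2}$, and Lemma 5 gives the result. ∎
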